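\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark*}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dact}{d_{\mathrm{act}}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\eps}{\varepsilon}

\title{On the Critical Cooling Schedule of\\ Entropy-Regularized Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-regularized dynamic programming converges under any temperature schedule that tends to zero. An agent that collects its own data with the regularized policy has less freedom, because fast cooling stops its exploration. We determine how fast it may cool.
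With rewards in $[0,1]$, the single schedule $\lambda_t=1/((1-\gamma)\log(t+2))$ makes the fraction of suboptimal actions vanish almost surely in every finite Markov decision process (MDP). This holds for soft Q-learning and for model-based regularized policy iteration, although the schedule may leave states unvisited forever. The constant is best possible and does not depend on the number of states.
For soft Q-learning on a given communicating MDP with positive mean rewards, we find the exact critical constant. We also show that convergence of the values is guaranteed under a monotone schedule if and only if $\sum_t\exp(-d/\lambda_t)=\infty$, where $d$ is an explicit depth of the MDP. This is the counterpart of Hajek's theorem for simulated annealing. The depth $d$ can be of order $|\cS|/(1-\gamma)$, so learning all values can require much slower cooling than learning to act.
\end{abstract}

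\section{Introduction}

Entropy-regularized reinforcement learning (RL) replaces the greedy policy by a Boltzmann policy, and the maximum in the Bellman equation by a smooth maximum~\cite{fox,haarnoja,geist}. One parameter, the temperature, governs both. A positive temperature biases the solution, so it is often lowered during learning. It also drives the agent's exploration, so it cannot be lowered at will.

Smirnova and Dohmatob~\cite{sd} analysed the first half of this trade-off. For regularized modified policy iteration (reg-MPI) with a known model, they proved that every schedule $\lambda_t\to0$ converges, and that fast geometric cooling retains the linear rate of exact MPI. They left the second half open. As they note, their theorem does not say which schedule a given problem needs, and the answer should depend on the structure of the MDP. No schedule is too fast when the model is known. The question becomes precise once the agent must learn from the trajectory of its own policy.

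The known convergence guarantees in that setting are sufficient conditions, which force every action to be tried infinitely often in every state. They use a separate, count-based temperature for each state~\cite{singh00}, or lower bounds on stationary probabilities~\cite{singh26}. On the negative side, fast cooling is known to fail on a two-armed bandit~\cite{cesa}. For simulated annealing, Hajek~\cite{hajek} found a necessary and sufficient condition in 1988. We know of no such condition for RL.

\subsection{Summary of main contributions}

We study agents that use one global temperature and have no exploration bonus.
\begin{itemize}
\item[(1)] The schedule $\lambda_t=1/((1-\gamma)\log(t+2))$ succeeds in every finite MDP. Almost surely, an action with optimality gap $\Delta$ is played at most $N^{1-(1-\gamma)\Delta+o(1)}$ times in $N$ steps (Theorem~\ref{thm:univ}). No smaller constant succeeds in all MDPs.
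\item[(2)] On a given MDP, the schedule $c/\log(t+2)$ has a sharp threshold $c=\dact$, which we compute. The number of suboptimal actions is sublinear at and above the threshold, and linear in expectation below it (Theorem~\ref{thm:act}).
\item[(3)] For an arbitrary monotone schedule, convergence of the values is guaranteed if and only if $\sum_te^{-d_V/\lambda_t}=\infty$, for an explicit depth $d_V$ (Theorem~\ref{thm:hajek}).
\end{itemize}
Result (1) cannot be proved by showing that all states are visited infinitely often, since that can require a constant of order $|\cS|/(1-\gamma)$. The result rests instead on a telescoping identity. If the agent undervalues a state, there is a path from that state to an abandoned action along which the perceived costs add up to at most $1/(1-\gamma)$, however long the path is. The exponential cost of a path under a Boltzmann policy is exactly this sum. Under an $\epsilon$-greedy policy the cost grows with the length of the path, and no polynomially decaying $\epsilon_t$ succeeds in all MDPs (Proposition~\ref{prop:eps}).

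\paragraph{Paper organisation.} Section~\ref{sec:prelim} defines the learning schemes and the depths. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:ex} works out three examples. Section~\ref{sec:related} compares with earlier work. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and terminology}

The MDP has a finite state space $\cS$, a finite action space $\cA$ of size $A\ge2$, and a discount factor $\gamma\in[0,1)$. Playing a \emph{pair} $x=(s,a)$ produces a reward in $[0,1]$ and a next state, with a joint law that depends only on $x$. The mean reward is $r(x)$, the transition kernel is $P(\cdot|x)$, and $\rmin:=\min_xr(x)$. The MDP is \emph{communicating} if every state can be reached from every other.

The optimal values are $V^*$ and $Q^*$. A pair is \emph{suboptimal} if its gap $\Delta(s,a):=V^*(s)-Q^*(s,a)$ is positive. At time $t=0,1,\dots$ the agent plays $x_t=(s_t,a_t)$ and receives $r_t$. We write $n_t(x)$ for the number of plays of $x$ before time $t$, and $M_N$ for the number of suboptimal plays before time $N$.

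A \emph{schedule} is a deterministic nonincreasing sequence $\lambda_t>0$ with $\lambda_t\to0$. We put $\beta_t:=1/\lambda_t$.

\subsection{Annealed learning schemes}

Each scheme keeps a table $Q_t\ge0$ and draws $a_t$ from the Boltzmann policy
\begin{equation}\label{eq:boltz}
\pi_t(a|s)=\frac{\exp(\beta_tQ_t(s,a))}{\sum_{a'}\exp(\beta_tQ_t(s,a'))}.
\end{equation}

\paragraph{Soft Q-learning~\cite{fox,haarnoja}.} Start from $Q_0\ge0$. If time $t$ is the $n$th play of $x_t$, update that entry alone:
\begin{equation}\label{eq:update}
Q_{t+1}(x_t)=(1-\eta_n)Q_t(x_t)+\eta_n\bigl(r_t+\gamma V_t(s_{t+1})\bigr),\qquad \eta_n=\frac{h}{h+n-1}.
\end{equation}
Here $h\ge1$ is fixed, which covers sample averages and the steps of~\cite{jin}. The backup is $V_t(s)=\lambda_t\log\sum_a\exp(Q_t(s,a)/\lambda_t)$. We use only that $V_t(s)$ is a function of $Q_t(s,\cdot)$ and $\lambda_t$ satisfying
\begin{equation}\label{eq:backup}
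V_t(s)\ge0,\qquad |V_t(s)-\max_aQ_t(s,a)|\le\lambda_t\log A .
\end{equation}
So all our results also hold for Watkins' Q-learning~\cite{watkins}, for the mellowmax backup~\cite{asadi}, and for the expected SARSA or Boltzmann backup~\cite{pan}.

\paragraph{Model-based reg-MPI.} Let $(\hat r_t,\hat P_t)$ be the empirical MDP at time $t$, in which an untried pair is a self-loop with reward zero. Fix an integer $m\ge1$ and $V_0\ge0$. At each time, perform one iteration of the scheme of~\cite{geist,sd} on this model:
\[
Q_t=\hat r_t+\gamma\hat P_tV_t,\qquad V_{t+1}=(\hat{\mathcal T}_t)^mV_t,
\]
where $[\hat{\mathcal T}_tV](s):=\sum_a\pi_t(a|s)\bigl[(\hat r_t+\gamma\hat P_tV)(s,a)-\lambda_t\log\pi_t(a|s)\bigr]$.

\subsection{End components and their depths}

For a set $K$ of pairs, let $\cS_K$ be the set of states that occur in it. A nonempty $K$ is an \emph{end component} if its pairs lead only to $\cS_K$, and every state of $\cS_K$ can be reached from every other using pairs of $K$. The set $K_\infty$ of pairs played infinitely often is almost surely an end component~\cite{alfaro}. A pair $(s,a)\notin K$ with $s\in\cS_K$ is \emph{missing} from $K$.

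Let $V_K$ and $Q_K$ be the optimal values of the MDP restricted to $K$. For $(s,a)\in K$ put
\[
g_K(s,a):=V_K(s)-Q_K(s,a)\ge0,\qquad u_K(s):=V^*(s)-V_K(s)\ge0 .
\]
A pair of $K$ with $g_K=0$ is \emph{$K$-greedy}. Since $Q_K\le Q^*$,
\begin{equation}\label{eq:gap}
\Delta(s,a)\le u_K(s)+g_K(s,a).
\end{equation}

\paragraph{The $K$-chain.} This is the Markov chain on the pairs of $K$ in which, at each state, the actions of $K$ are drawn with weights $e^{-\beta g_K}$. Let $U_K(s)$ be the minimum of $\sum_{s'\ne s}g_K(s',\sigma(s'))$ over deterministic policies $\sigma$ in $K$ under which $s$ is reachable from all of $\cS_K$. Put
\[
W_K(s):=U_K(s)-\min_{s'}U_K(s'),\qquad W_K(s,a):=W_K(s)+g_K(s,a).
\]
By the Markov chain tree theorem~\cite[Ch.~6]{fw}, the stationary frequency $\mu_K$ of a state or pair is within constant factors of $e^{-\beta W_K}$, uniformly in $\beta\ge0$. Stationarity then gives
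\begin{equation}\label{eq:W}
W_K(s')\le W_K(x)\qquad\text{if }x\in K\text{ and }P(s'|x)>0 .
\end{equation}

\paragraph{Depths.} An agent that has learned $K$ visits $s$ with frequency about $e^{-\beta W_K(s)}$. There it tries a missing action of estimated value zero with probability about $e^{-\beta V_K(s)}$. This motivates the \emph{depth}
\[
D(K):=\min\{W_K(s)+V_K(s):\ \text{some pair $(s,a)$ is missing from }K\},
\]
with $\min\emptyset=\infty$. Call $K$ \emph{deceptive} if $W_K(x)=0$ for some suboptimal $x\in K$. With maxima over end components and $\max\emptyset=0$, define
\begin{align*}
\dact&:=\max\{D(K):K\text{ is deceptive}\},\\
d_V&:=\max\{D(K):\cS_K\ne\cS\text{ or }V_K\ne V^*\},\\
d_Q&:=\max\{D(K):K\ne\cS\times\cA\}.
\end{align*}

\section{Cooling schedules and convergence of annealed algorithms}\label{sec:main}

\subsection{A universal schedule}

The following lemma is the reason why the number of states does not matter.

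\begin{lemma}[Escape path]\label{lem:path}
Let $K$ be an end component and let $u_K(s)>0$. There are pairs $(s^0,a^0),\dots,(s^k,a^k)$ with $s^0=s$, $k<|\cS|$ and $P(s^{i+1}|s^i,a^i)>0$, such that the last pair is missing from $K$, the others belong to $K$, and
\[
\sum_{i<k}g_K(s^i,a^i)+V_K(s^k)\le\|V^*\|_\infty-u_K(s).
\]
\end{lemma}

Call a scheme \emph{consistent} if it acts by~\eqref{eq:boltz} with $Q_t\ge0$, and almost surely $Q_t\to Q_{K_\infty}$ on $K_\infty$. This says only that the scheme learns the part of the MDP that it keeps using.

\begin{theorem}[Universal schedule]\label{thm:univ}
Soft Q-learning and model-based reg-MPI are consistent under every schedule. Consider any consistent scheme on any finite MDP, and let $c>0$ satisfy $c\ge\|V^*\|_\infty$, for instance $c=1/(1-\gamma)$.
\begin{itemize}
\item[(A)] \textbf{Optimal behaviour.} If $\lambda_t\ge c/\log(t+2)$ for all $t$, then $M_N=o(N)$ almost surely.
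\item[(B)] \textbf{Rate.} If $\lambda_t=c/\log(t+2)$, then almost surely every pair $x$ satisfies
\[
n_N(x)\le N^{1-\Delta(x)/c+o(1)} .
\]
\end{itemize}
\end{theorem}

An agent that knew $Q^*$ and used the same schedule would choose $x$ with probability of order $t^{-\Delta(x)/c}$ at each visit to its state. Part (B) is the bound one gets for that agent by summing over $t$. No connectivity or mixing assumption is needed. The statement is asymptotic, and the initial phase can be exponentially long in $|\cS|$, as is usual for Boltzmann exploration~\cite{osband}.

\subsection{The critical constant for acting optimally}

For failure to occur, the agent must be able to underestimate an action. We use the following condition.
\begin{itemize}
\item[(P)] The MDP is communicating, and either $Q_0=0$ or every possible transition pays reward zero with positive probability.
\end{itemize}

\begin{theorem}[Critical constant]\label{thm:act}
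Let $\rmin>0$, and run soft Q-learning from any initial state with $\lambda_t=c/\log(t+2)$.
\begin{itemize}
\item[(A)] \textbf{Slow cooling.} If $c\ge\dact$, then $M_N=o(N)$ almost surely, for every $Q_0\ge0$.
\item[(B)] \textbf{Fast cooling.} If $c<\dact$ and (P) holds, then $\E M_N=\Omega(N)$.
\end{itemize}
If $\dact>0$ and (P) holds, then $\E M_N=\Omega(N)$ also for every schedule with $\lambda_t\log t\to0$.
\end{theorem}

\begin{remark*}
The second alternative in (P) allows any $Q_0\ge0$. With nondegenerate Bernoulli rewards, therefore, optimistic initialization does not change the critical constant.
\end{remark*}

\subsection{An exact criterion for learning the values}

The next theorem concerns convergence in the sup norm, the notion studied in~\cite{sd}. It assumes no regularity of the schedule beyond monotonicity.

\begin{theorem}[Cooling criterion]\label{thm:hajek}
Let the MDP be communicating with $\rmin>0$, and run soft Q-learning with any schedule.
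\begin{itemize}
\item[(A)] \textbf{Convergence.} If $\sum_te^{-d_V/\lambda_t}=\infty$, then $V_t\to V^*$ almost surely, for every $s_0$ and every $Q_0\ge0$.
\item[(B)] \textbf{Trapping.} If $\sum_te^{-d_V/\lambda_t}<\infty$, then for $Q_0=0$ and some $s_0$, with positive probability $V_t$ does not converge to $V^*$.
\end{itemize}
Both statements remain true with $(d_Q,Q_t,Q^*)$ in place of $(d_V,V_t,V^*)$.
\end{theorem}

The criterion resolves second-order terms. If $d_V>0$, then $\lambda_t=d_V/(\log t+\log\log t)$ succeeds and $\lambda_t=d_V/(\log t+2\log\log t)$ fails. The geometric and polynomial schedules that converge with a known model~\cite{sd} all fail here.

\begin{proposition}[Size of the depths]\label{prop:size}
Let the MDP be communicating with $\rmin>0$. Then
\[
\dact<\|V^*\|_\infty\le\frac1{1-\gamma},\qquad \dact\le d_V\le d_Q\le\frac{|\cS|}{1-\gamma}.
\]
Suppose in addition that every deterministic policy induces an irreducible chain. Then $d_Q=\|V^*\|_\infty$ and $\dact=d_V=\max_sV^{-s}(s)$. Here $s$ ranges over states that have a suboptimal action, and $V^{-s}$ is the optimal value function once the optimal actions at $s$ are removed.
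\end{proposition}

\paragraph{Special case: noisy environments.} If noise carries every policy to every state, the thresholds for acting and for learning $V^*$ coincide, and neither grows with $|\cS|$. Without such noise they can be far apart, as the next section shows.

\section{Examples}\label{sec:ex}

\subsection{The universal constant is sharp}

Take one state and two actions, with deterministic rewards $1$ and $1-p$, where $0<p<1$. The second action alone is a deceptive end component, of depth $(1-p)/(1-\gamma)$. Given $c<1/(1-\gamma)$, choose $p$ so small that this depth exceeds $c$. By Theorem~\ref{thm:act}(B), soft Q-learning from $Q_0=0$ then has $\E M_N=\Omega(N)$.

\subsection{Acting is easier than evaluating}

Take states $1,\dots,n$ with $n\ge3$, and a further state called the pit. At $i<n$, the action \emph{home} pays $1$ and leads to state $1$. The action \emph{advance} pays $p$, and leads to $i+1$ with probability $p$ and to the pit otherwise. At $n$, both actions behave like \emph{home}. In the pit, both actions pay $p$, and lead to state $1$ with probability $p$ and back to the pit otherwise.

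Let $K$ consist of all pairs except those at state $n$ and the pair $(n-1,\text{advance})$. Then $V_K(i)=1/(1-\gamma)$ for $i<n$. The advancing pairs of $K$ have a common gap $g$, which tends to $1/(1-\gamma)$ as $p\to0$. Also $W_K(n-1)=(n-2)g$. Hence
\[
d_V\ge D(K)=(n-2)g+\frac1{1-\gamma}\longrightarrow\frac{|\cS|-2}{1-\gamma}.
\]
So the upper bound in Proposition~\ref{prop:size} is nearly attained. For small $p$ and $Q_0=0$, the universal schedule almost surely learns to act optimally. Yet, by the proof of Theorem~\ref{thm:hajek}(B), it has positive probability of never seeing state $n$.

\subsection{Comparison with $\epsilon$-greedy exploration}

\begin{proposition}\label{prop:eps}
Fix $\gamma\in(0,1)$ and $\alpha>0$. There is a deterministic communicating MDP with the following property. Q-learning from $Q_0=0$ with $\epsilon_t$-greedy exploration, where $0<\epsilon_t=O(t^{-\alpha})$, has $M_N/N\to1$ with positive probability.
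\end{proposition}

Under the schedule of Theorem~\ref{thm:univ}(B), the fraction of suboptimal actions decays polynomially in every MDP. Uniform exploration at a polynomially decaying rate fails on some MDP. This is a precise sense in which the exploration induced by entropy is targeted, as suggested in~\cite{haarnoja,sd}.

\section{Related works}\label{sec:related}

S.~Singh et al.~\cite{singh00} proved convergence under policies that are greedy in the limit and explore infinitely often. Their Boltzmann example sets the temperature of each state from its visit count.

The closest result for a global temperature is due to R.~Singh et al.~\cite{singh26}. For rewards in $[0,1]$ and $\lambda_t=c/\log(t+t_0)$, they prove $Q_t\to Q^*$ when $c>6/(1-\gamma)$. For $c\ge8/(1-\gamma)$ they give a regret bound whose gap-dependent term is $\tilde O(N^{1-\Delta_{\min}/(2c)})$, where $\Delta_{\min}$ is the smallest positive gap. Their framework requires a polynomial lower bound on the smallest stationary probability. Our second example shows that some such hypothesis is needed for the values to converge with $c$ independent of $|\cS|$. Theorem~\ref{thm:univ} has no such hypothesis, attains the optimal constant, and has $\Delta/c$ in place of $\Delta/(2c)$. Their bounds hold at finite times and use global step sizes, so they are not implied by ours.

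Nanda and Chen~\cite{nanda} give finite-time bounds for softmax policies mixed with uniform exploration. Dann et al.~\cite{dann} bound the cost of myopic exploration in episodic problems. Cesa-Bianchi et al.~\cite{cesa} exhibit a two-armed bandit on which $\beta_t\ge b\log t$, $b>2$, gives linear regret after an unlucky start. Our trapping argument extends theirs, and Theorems~\ref{thm:act} and~\ref{thm:hajek} locate the exact boundary for MDPs.

The form of Theorem~\ref{thm:hajek} follows Hajek~\cite{hajek}. Extensions of his theorem to nonreversible chains appear in~\cite{tsitsiklis,connors,catoni}. The potential $W_K$ is that of Freidlin and Wentzell~\cite{fw}, and the cores in our proofs are a version of their cycles. In those works the landscape is fixed. Here it is estimated from the trajectory and its limit is random. Moreover, an estimation error $\delta$ changes transition probabilities by a factor $e^{O(\delta\beta_t)}$, so an exact criterion needs errors of order $\lambda_t$.

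Lemma~\ref{lem:path} is in the spirit of the explore-or-exploit lemma of Kearns and Singh~\cite{kearns}. Lemma~\ref{lem:close} adapts entrywise perturbation bounds~\cite{ocinneide} to history-dependent perturbations. Proposition~\ref{prop:eps} uses a variant of the familiar chain examples~\cite{osband}.

\section{Conclusion}

An entropy-regularized agent that learns from its own trajectory must, in general, cool logarithmically. For acting optimally, the constant $1/(1-\gamma)$ suffices in every finite MDP and cannot be improved. For learning all values, an exact criterion of Hajek's type holds, with a depth that can grow linearly in the number of states.

The exact thresholds are proved for positive mean rewards and the step sizes~\eqref{eq:update}. The threshold for acting is proved within the family $c/\log(t+2)$. We do not treat gap-increasing schemes or function approximation.

\appendix
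\section{Proofs}

Let $\cF_t$ be the history up to $s_t$, which determines $Q_t$, and let $\cF_t^+$ also contain $a_t$. We realize the MDP by giving each pair an independent i.i.d.\ sequence of samples, the $n$th of which is used at its $n$th play. The norm $\|\cdot\|_K$ is the maximum over $K$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $t$, $\beta$ or the index $j$ used below. The tables of both schemes are bounded by a deterministic constant, by induction on $t$.

The \emph{leader} at time $t$ is the pair $(s_t,a)$, where $a$ is the first maximizer of $Q_t(s_t,\cdot)$. Under~\eqref{eq:boltz} it is played with probability at least $1/A$. The conditional Borel--Cantelli lemma therefore gives
\begin{equation}\label{eq:leader}
\text{almost surely, the leader belongs to $K_\infty$ for all large $t$.}
\end{equation}

\subsection{Learning on an end component}

\begin{lemma}\label{lem:learn}
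Run the update~\eqref{eq:update} with any adapted rule for choosing actions, and let $K$ be an end component.
\begin{itemize}
\item[(A)] Consider the event that $K_\infty=K$ and that, for all large $t$,
\begin{equation}\label{eq:max}
|\max_aQ_t(s_t,a)-V_K(s_t)|\le\|Q_t-Q_K\|_K .
\end{equation}
Almost surely on this event, $\|Q_t-Q_K\|_K\to0$.
\item[(B)] Let $\lambda_t=O(1/\log t)$. Consider the event that, for all large $t$, the leader is $K$-greedy and has conditional probability at least $1/A$ of being played. Almost surely on this event, there is $L<\infty$ such that
\[
|Q_t(x)-Q_K(x)|\le L/\log(2+n_t(x))\qquad\text{for all $t$ and all }x\in K .
\]
\item[(C)] Condition on an event of $\cF_{t_0}$ of positive probability, on which $s_{t_0}\in\cS_K$ and $Q_{t_0}\le\rmin$ on the missing pairs of $K$. Suppose that from $t_0$ on, the rule gives positive probability to exactly the actions of $K$. Then for every $\delta>0$, with positive probability, $\|Q_t-Q_K\|_K\le\delta$ for all large $t$.
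\end{itemize}
\end{lemma}

\begin{proof}
Put $w_{n,i}=\eta_i\prod_{l=i+1}^n(1-\eta_l)$. These weights sum to one over $i\le n$, because $\eta_1=1$. Since $w_{n,i}/w_{n,i+1}=i/(h+i-1)\le1$, they are at most $\eta_n\le h/n$. Let $x\in K$ be played at times $t_1<t_2<\cdots$. If $n=n_t(x)\ge1$, then
\begin{equation}\label{eq:dec}
Q_t(x)-Q_K(x)=Z_n(x)+\gamma\sum_{i\le n}w_{n,i}\,(V_{t_i}-V_K)(s_{t_i+1}),
\end{equation}
where $Z_n(x)=\sum_{i\le n}w_{n,i}\bigl(r_{t_i}+\gamma V_K(s_{t_i+1})-Q_K(x)\bigr)$. The terms in parentheses depend only on the sample sequence of $x$, so $Z_n(x)$ is defined for all $n$. They are i.i.d., bounded and centred. By Hoeffding's inequality and Borel--Cantelli, $Z_n(x)=O(n^{-1/3})$ almost surely. The $i$th update of $x$ moves the table by $O(1/i)$, so~\eqref{eq:backup} gives
\begin{equation}\label{eq:shift}
|V_{t_i}(s_{t_i+1})-\max_aQ_{t_i+1}(s_{t_i+1},a)|\le\lambda_{t_i}\log A+O(1/i).
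\end{equation}

\emph{(A)} Let $\ell=\limsup_t\|Q_t-Q_K\|_K$. Equations~\eqref{eq:max}--\eqref{eq:shift} give $\ell\le\gamma\ell$, so $\ell=0$.

\emph{(B)} Constants in this part may be random. Fix a pair $y$ and an integer $i$. Count the times at which $n_t(y)=i$, $y$ is the leader, and $y$ has conditional probability at least $1/A$. This count exceeds $l$ with probability at most $(1-1/A)^l$. By Borel--Cantelli it is $O(\log(i+2))$ almost surely. So on our event there are only $O(k\log k)$ times at which the leader has been played fewer than $k$ times.

Let $\mathcal E(n)$ be the supremum of $|Q_t(x)-Q_K(x)|$ over all $t$ and $x\in K$ with $n_t(x)\ge n$, with $\sup\emptyset=0$. Fix $\omega\in(\gamma,1)$ and put $k=\lceil n^\omega\rceil$. Apply~\eqref{eq:dec} to a pair played at least $n$ times. Set aside the terms with $i\le k$, and those for which the leader at time $t_i+1$ is not $K$-greedy or has been played fewer than $k$ times. Their total weight is $O(k\log k/n)$.

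In every other term $t_i\ge k$, and the leader's entry is within $\mathcal E(k)$ of $V_K(s_{t_i+1})$. With~\eqref{eq:shift} we obtain
\[
\mathcal E(n)\le\gamma\,\mathcal E(k)+O(1/\log n),\qquad\text{hence}\qquad
\mathcal E(n)\log n\le\frac\gamma\omega\,\mathcal E(k)\log k+O(1).
\]
Since $\gamma<\omega$, and $k<n$ for large $n$, induction shows that $\mathcal E(n)\log n$ is bounded.

\emph{(C)} The missing entries never change and are at most $\rmin\le V_K$. So~\eqref{eq:max} holds at every state of $\cS_K$ for all $t\ge t_0$. Put $\delta'=(1-\gamma)\delta/3$.

Suppose first that the rule is uniform over the actions of $K$ from time $t_0$. Then $K_\infty=K$, and (A) applies. So for some $T$ with $\lambda_T\log A\le\delta'$, the following event has positive probability: for all $x\in K$,
\[
n_T(x)\ge1,\qquad|Q_T(x)-Q_K(x)|\le\delta',\qquad\sup_{n\ge n_T(x)}|Z_n(x)|\le\delta'.
\]
This event depends only on the sample sequences and the first $T$ actions. Their joint laws under the uniform rule and under the given rule are equivalent. So the event has positive probability under the given rule too.

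On this event let $Y_t(x)=Q_t(x)-Q_K(x)-Z_{n_t(x)}(x)$, so that $\|Y_T\|_K\le2\delta'$. An update at time $t\ge T$ replaces $Y_t(x_t)$ by a convex combination of itself and $\gamma(V_t-V_K)(s_{t+1})$. The latter has modulus at most $\gamma(\|Y_t\|_K+2\delta')$. By induction $\|Y_t\|_K\le2\delta'/(1-\gamma)$, and so $\|Q_t-Q_K\|_K\le\delta$ for all $t\ge T$.
\end{proof}

\subsection{The universal schedule}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Write $u=u_K$. At $s^i$ choose an action $a^i$ that is optimal in the full MDP. Stop if $(s^i,a^i)\notin K$. Otherwise let $s^{i+1}$ maximize $u$ among the possible successors of this pair. We have $V^*(s^i)-Q_K(s^i,a^i)=\gamma\sum_{s'}P(s'|s^i,a^i)u(s')$, and therefore
\[
0\le g_K(s^i,a^i)\le\gamma u(s^{i+1})-u(s^i).
\]
So $u$ stays positive and increases strictly along the path, which must stop at some $k<|\cS|$. Summing gives $\sum_{i<k}g_K(s^i,a^i)\le u(s^k)-u(s)$. Now add $V_K(s^k)=V^*(s^k)-u(s^k)$.
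\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
\textbf{Consistency.} For soft Q-learning, \eqref{eq:leader} implies~\eqref{eq:max} for $K=K_\infty$, and Lemma~\ref{lem:learn}(A) applies.

For reg-MPI we use the convergence of approximate MPI with vanishing errors (\cite[Theorem~1]{sd}, based on~\cite{scherrer}). In a fixed MDP with Bellman operators $\mathcal T^\pi$, if $\mathcal T^{\pi_t}V_t\ge\max_\pi\mathcal T^\pi V_t-o(1)$ and $V_{t+1}=(\mathcal T^{\pi_t})^mV_t+o(1)$, then $V_t$ tends to the optimal value function.

The empirical MDP converges almost surely to an MDP that agrees with the true one on $K=K_\infty$. Since $\lambda_t\to0$ and $V_t$ is bounded, the cited result applies to this limit. So $Q_t$ tends to its optimal table $\hat Q$. By~\eqref{eq:leader}, at every state of $\cS_K$ the maximum of $\hat Q$ is attained in $K$. Hence $\hat Q$ solves the Bellman equation of $K$, and equals $Q_K$ there.

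\textbf{Step 1: undervalued states are rare.} Fix an end component $K$ and $s\in\cS_K$. We claim that almost surely on $\{K_\infty=K\}$, for every $\delta'>0$,
\begin{equation}\label{eq:rare}
\sum_t\one\{s_t=s\}\,(t+2)^{-1+(u_K(s)-\delta')/c}<\infty .
\end{equation}
This is trivial if $u_K(s)=0$. Otherwise take the path of Lemma~\ref{lem:path}, put $\delta=\delta'/(2|\cS|)$, and fix $T$. Let $\zeta$ be the first $t\ge T$ at which $x_t\notin K$ or $\|Q_t-Q_K\|_K>\delta$.

Suppose that $T\le t'\le\zeta$ and $s_{t'}=s^i$. There are three cases.
\begin{itemize}
\item If $\|Q_{t'}-Q_K\|_K>\delta$, then $\zeta=t'$.
\item If the leader is outside $K$, then $\zeta=t'$ with probability at least $1/A$.
\item Otherwise $\max_aQ_{t'}(s^i,a)\le V_K(s^i)+\delta$. For $i<k$, the action $a^i$ then has probability at least $A^{-1}e^{-\beta_{t'}(g_K(s^i,a^i)+2\delta)}$. For $i=k$ it has probability at least $A^{-1}e^{-\beta_{t'}(V_K(s^k)+\delta)}$, because $Q_{t'}\ge0$.
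\end{itemize}
Combine these bounds by backward induction along the path, and use $\beta_{t'}\le c^{-1}\log(t'+2)$. On $\{T\le t\le\zeta,\ s_t=s\}$ we get
\[
\PP(\zeta<t+|\cS|\mid\cF_t)\gtrsim(t+2)^{-(\|V^*\|_\infty-u_K(s)+\delta')/c}\ge(t+2)^{-1+(u_K(s)-\delta')/c}.
\]
At most $|\cS|$ values of $t$ satisfy $t\le\zeta<t+|\cS|$. Hence the sum in~\eqref{eq:rare}, restricted to $T\le t\le\zeta$, has finite expectation. By consistency, almost surely on $\{K_\infty=K\}$ we have $\zeta=\infty$ for some $T$. This proves the claim.

\textbf{Step 2: counting plays.} Work on $\{K_\infty=K\}$. Pairs outside $K$ are played finitely often, so let $x=(s,a)\in K$.

\emph{(A)} Let $\Delta(x)>0$. If $u_K(s)>0$, then~\eqref{eq:rare} gives $\sum_t\one\{s_t=s\}/(t+2)<\infty$, and $n_N(x)=o(N)$ by Kronecker's lemma. If $u_K(s)=0$, then $g_K(x)>0$ by~\eqref{eq:gap}. So $\pi_t(a|s)\to0$, and $n_N(x)=o(N)$ by the strong law for martingales.

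\emph{(B)} By consistency, $\pi_t(a|s)\le(t+2)^{-(g_K(x)-\delta')/c}$ for large $t$. Put $b_t=(t+2)^{-1+(\Delta(x)-2\delta')/c}$. Then~\eqref{eq:gap} and~\eqref{eq:rare} give $\sum_tb_t\,\PP(x_t=x\mid\cF_t)<\infty$. A series of nonnegative adapted terms converges almost surely on the event that its series of conditional means converges. So $\sum_tb_t\one\{x_t=x\}<\infty$. Since $\Delta(x)\le c$, the sequence $b_t$ decreases, and $n_N(x)=O(1/b_N)$. Finally, $\delta'>0$ is arbitrary.
\end{proof}

\subsection{Cores and occupation times}

From now on $\rmin>0$ and the scheme is soft Q-learning.

Let $p$ be an irreducible stochastic matrix on a finite set $X$. Let $\mu$ be its stationary law, $\tau_y$ the hitting time of $y$, and $t_p=\max_{x,y}\E_x\tau_y$. For nonempty $F\subseteq X$, let $G_F(x,y)$ be the expected number of visits to $y$, from $x$, before $F$ is hit. We use two classical facts.

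The first is the forest formula~\cite{fw,catoni}. Give a spanning forest of $X$, directed towards its roots, the weight $\prod p(x',x'')$ over its arrows. For $x,y\notin F$, the value $G_F(x,y)$ is the total weight of forests with root set $F\cup\{y\}$ in which $x$ leads to $y$, divided by the total weight of forests with root set $F$. The second fact~\cite[Ch.~2]{af} is that, for $y\ne z$,
\begin{equation}\label{eq:green}
G_{\{z\}}(x,y)\le G_{\{z\}}(y,y)=\mu(y)(\E_y\tau_z+\E_z\tau_y),\qquad\sum_xp(z,x)G_{\{z\}}(x,y)=\frac{\mu(y)}{\mu(z)} .
\end{equation}

Let $\sigma\le\tau$ be bounded $(\cF_t^+)$-stopping times. Say that $(x_t)$ is \emph{$\kappa$-close} to $p$ on $[\sigma,\tau)$ if the following holds whenever $\sigma\le t<\tau$. We have $x_t\in X$, and some $\cF_t^+$-measurable probability vector $q_t$ on $X$ satisfies, for all $y\in X$,
\[
\kappa^{-1}p(x_t,y)\le q_t(y)\le\kappa\,p(x_t,y),\qquad\PP(x_{t+1}=y,\ t+1<\tau\mid\cF_t^+)\le q_t(y).
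\]

\begin{lemma}\label{lem:close}
Let $(x_t)$ be $\kappa$-close to $p$ on $[\sigma,\tau)$, and let $\cN(y)$ count its visits to $y$ in this interval.
\begin{itemize}
\item[(A)] If the process avoids $F$ on $[\sigma,\tau)$, then $\E[\cN(y)\mid\cF_\sigma^+]\le\kappa^{2|X|}G_F(x_\sigma,y)$ on $\{\sigma<\tau\}$.
\item[(B)] For all $y,z\in X$,
\[
\frac{\E\cN(y)}{\mu(y)}\le\kappa^{2|X|+1}\Bigl(\frac{\E\cN(z)}{\mu(z)}+2t_p\,\PP(\sigma<\tau)\Bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{(A)} The stochastic matrices within a factor $\kappa$ of $p$ form a compact set. Choose one whose Green function $v=G'_F(\cdot,y)$ has the largest sum of entries. The forest formula gives $v\le\kappa^{2|X|}G_F(\cdot,y)$.

For $x\notin F$, every probability vector $q$ within a factor $\kappa$ of $p(x,\cdot)$ satisfies $\one\{x=y\}+\langle q,v\rangle\le v(x)$. Otherwise, replacing row $x$ by $q$ would add to $v$ a positive multiple of column $x$ of the new Green function, contradicting maximality. Hence
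\[
\sum_{\sigma\le i<t\wedge\tau}\one\{x_i=y\}+v(x_t)\one\{t<\tau\}
\]
is a supermartingale from time $\sigma$ on. This gives (A).

\emph{(B)} Assume $y\ne z$, and cut the interval at the visits to $z$. Apply (A) with $F=\{z\}$ to each piece, and use~\eqref{eq:green}. The first piece contributes at most $2\kappa^{2|X|}\mu(y)t_p\,\PP(\sigma<\tau)$ to $\E\cN(y)$. The piece that follows a visit to $z$ contributes at most $\kappa^{2|X|+1}\mu(y)/\mu(z)$ in conditional expectation.
\end{proof}

\begin{lemma}[Cores]\label{lem:core}
Let $K$ be an end component and $d>0$. There are $\theta\in[0,d)$ and a nonempty family of end components $B\subseteq K$, called the $d$-cores of $K$, with the following properties.
\begin{itemize}
\item[(A)] $B$ contains every $K$-greedy pair at its states. Hence $V_B=V_K$ on $\cS_B$ and $g_B=g_K$ on $B$.
\item[(B)] All mean hitting times of the $B$-chain are $O(e^{\theta\beta})$. In particular $W_B\le\theta$, and $B$ is its own only $d$-core. The $K$-chain hits the union of the cores in mean time $O(e^{\theta\beta})$.
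\item[(C)] $W_B(s)+g_K(s,a)\ge d$ whenever $s\in\cS_B$ and $(s,a)\in K\setminus B$.
\end{itemize}
\end{lemma}

\begin{proof}
For nonempty $B\subsetneq K$, let $\sigma_B$ be the exit time of the $K$-chain from $B$. By the forest formula, $\max_{x\in B}\E_x\sigma_B\asymp e^{H(B)\beta}$ for some $H(B)\ge0$. Put $H(\emptyset)=0$ and $H(K)=\infty$. Define the cores to be the inclusion-minimal sets with $H\ge d$, and let $\theta$ be the largest value of $H$ below $d$.

The complement of the union of the cores contains no core, so it has $H\le\theta$. This is the last claim of (B). If $K$ itself is a core, then $H(K\setminus\{y\})\le\theta$ for all $y$. This bounds its hitting times, and (A) and (C) are trivial.

Now let $B\ne K$ be a core. Put $\phi(x)=\E_x\sigma_B$ and $\Phi=\max_B\phi\gtrsim e^{d\beta}$. For $x,y\in B$,
\[
\phi(x)=\E_x[\tau_y\wedge\sigma_B]+\PP_x(\tau_y<\sigma_B)\,\phi(y).
\]
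By minimality, the first term is $O(e^{\theta\beta})=o(\Phi)$ as $\beta\to\infty$. Taking $x$ to maximize $\phi$ shows that $\phi(y)\sim\Phi$ for every $y\in B$. It follows that $\PP_x(\tau_y<\sigma_B)\to1$ for all $x,y\in B$. Also $\phi(x)\le1+\PP_x(\sigma_B>1)\Phi$, so $\PP_x(\sigma_B=1)\to0$.

A $K$-greedy action has probability at least $1/A$. So $B$ contains all $K$-greedy pairs at all successors of its pairs. Any two pairs of $B$ are joined by a path in $B$, since $\PP_x(\tau_y<\sigma_B)>0$. Thus $B$ is an end component, and each of its states is a successor of one of its pairs. So $V_K$ solves the Bellman equation of $B$, which proves (A).

Until $\sigma_B$, the $K$-chain is the $B$-chain, killed at each arrival at a state with the probability of drawing an action of $K\setminus B$ there. By Markov's inequality, the $B$-chain therefore hits $y$ within time $O(e^{\theta\beta})$ with probability at least $1/2$, from any start. Repeating the attempt bounds its mean hitting times. For any core, this bound implies $W_B\le\theta$, because $1/\mu_B(y)$ is a mean return time. It also implies that the $B$-chain leaves every proper subset of $B$ in mean time $O(e^{\theta\beta})$, so $B$ is its own only core. This proves (B).

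For (C), the $B$-chain reaches $s$ in mean time $O(e^{\theta\beta})$, and returns to it at mean intervals of order $e^{\beta W_B(s)}$. Each arrival kills it independently with probability $\gtrsim e^{-\beta g_K(s,a)}$. Hence
\[
e^{d\beta}\lesssim\Phi\lesssim e^{\theta\beta}+e^{\beta(W_B(s)+g_K(s,a))},
\]
and (C) follows because $\theta<d$.
\end{proof}

Given $K$ and $d$, put
\[
\eps=\min\{(d-\theta)/10,\ \rmin/4\}.
\]
Fix any $\delta\in(0,\eps/(4|K|+2)]$ that is less than half of every positive value of $g_K$. Call $Q_t$ \emph{$L$-accurate} if
\[
|Q_t(x)-Q_K(x)|\le\min\{\delta,\ L/\log(2+n_t(x))\}\qquad\text{for all }x\in K .
\]

\begin{lemma}[Occupation]\label{lem:occ}
Let actions be drawn from~\eqref{eq:boltz}, possibly conditioned on $K$, for any adapted tables. Suppose that throughout $[\sigma,\tau)$ we have $\beta_t\in[j,j+1)$, $x_t\in K$, and $Q_t$ is $L$-accurate. Let $\nu(x)$ be the expected number of plays of $x$ in this interval. Put $\nu=\sum_x\nu(x)$ and
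\[
\rho=e^{(d-\eps)j}+e^{-\eps j}\nu .
\]
Then the following hold for large $j$, with constants that depend only on the MDP, $K$, $d$ and $L$.
\begin{itemize}
\item[(A)] $\nu(x)\lesssim\rho$ if $x$ lies in no core.
\item[(B)] $e^{jW_B(x)}\nu(x)\lesssim e^{jW_B(y)}\nu(y)+\rho$ if $x$ and $y$ lie in a core $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a core $B$. A \emph{sojourn} is a maximal subinterval on which $x_t\in B$. Let $J$ be the expected number of sojourns, and write $\hat\nu(x)=e^{jW_B(x)}\nu(x)$.

During a sojourn, the process is $\kappa$-close to the $B$-chain at $\beta=j$, with $\kappa\lesssim e^{2\delta j}$. To see this, let $q_t$ be the conditional law of the following pair. Its state is $s_{t+1}$. If $Q_{t+1}$ is $L$-accurate and $\beta_{t+1}<j+1$, its action is drawn from $\pi_{t+1}$ conditioned on $B$. Otherwise its action is drawn as in the $B$-chain. In the same way, the process is $\kappa$-close to the $K$-chain on all of $[\sigma,\tau)$. Our choice of $\delta$ gives $\kappa^{2|K|+1}\lesssim e^{\eps j}$.

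\textbf{Step 1: sojourns are few.} Summing Lemma~\ref{lem:close}(B) over the sojourns gives
\begin{equation}\label{eq:crude}
\hat\nu(x)\lesssim e^{\eps j}\bigl(\hat\nu(y)+e^{\theta j}J\bigr),\qquad x,y\in B .
\end{equation}
Choosing $y$ with $W_B(y)=0$ yields $\nu(x)\lesssim e^{(\eps-W_B(x))j}(\nu+e^{\theta j}J)$.

Every sojourn but the last ends with a step, inside $[\sigma,\tau)$, from some $x\in B$ to some $(s,a)\in K\setminus B$. This step has conditional probability $\lesssim e^{(\eps-g_K(s,a))j}$. If it is possible at all, then $W_B(x)+g_K(s,a)\ge d$, by~\eqref{eq:W} and Lemma~\ref{lem:core}(C). Therefore
\[
J\lesssim1+e^{(2\eps-d)j}(\nu+e^{\theta j}J).
\]
Since $J$ is finite and $\theta\le d-10\eps$, the term in $J$ on the right can be absorbed. We obtain
\begin{equation}\label{eq:J}
e^{(\theta+\eps)j}J\lesssim\rho .
\end{equation}

\textbf{Step 2: time outside the cores.} Each stretch outside the cores begins at $\sigma$ or just after a sojourn in some core. By Lemmas~\ref{lem:close}(A) and~\ref{lem:core}(B), its conditional mean length is $\lesssim e^{(\theta+\eps)j}$. With~\eqref{eq:J}, this proves (A).

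\textbf{Step 3: removing the factor $e^{\eps j}$.} For $z\in B$, let $\sigma_z$ be the first $t\ge\sigma$ with $n_t(z)\ge e^{\eps j}$, capped at $\tau$. On $[\sigma,\sigma_z)$ the pair $z$ is played at most $e^{\eps j}+1$ times. Apply~\eqref{eq:crude} to this subinterval with $y=z$, and use $W_B(z)\le\theta$. The subinterval contributes $\lesssim e^{(\theta+2\eps)j}+e^{(\theta+\eps)j}J\lesssim\rho$ to $\hat\nu(x)$.

On the remaining interval $[\max_z\sigma_z,\tau)$, all errors on $B$ are at most $L/(\eps j)$. So the sojourns there are $\kappa$-close to the $B$-chain with $\kappa=O(1)$. By Lemma~\ref{lem:close}(B), this interval contributes $\lesssim\hat\nu(y)+e^{\theta j}J$ to $\hat\nu(x)$. With~\eqref{eq:J}, this proves (B).
\end{proof}

\begin{lemma}\label{lem:bottom}
If $W_K(x^\circ)=0$, then some $d$-core $B$ of $K$ contains $x^\circ$ and satisfies
\[
W_B(x^\circ)=0,\qquad D(B)\ge\min\{D(K),\,d+\rmin\}.
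\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:occ} to the stationary $K$-chain at $\beta=j$, that is, to the constant table $Q_K$. Divide by the length of the interval and let this length tend to infinity. Part (A) gives $\mu_K(x)\lesssim e^{-\eps j}$ outside the cores, so $x^\circ$ lies in a core $B$. Part (B) gives
\[
e^{jW_B(x^\circ)}\lesssim e^{j(W_B(y)-W_K(y))}+e^{-\eps j},\qquad y\in B .
\]
Hence $W_B(y)-W_K(y)\ge W_B(x^\circ)\ge0$ for all $y\in B$. Taking $y$ with $W_B(y)=0$ shows $W_B(x^\circ)=0$. Taking $y$ greedy shows $W_B\ge W_K$ on $\cS_B$.

Let $(s,a)$ be missing from $B$. If it is missing from $K$, then $W_B(s)+V_B(s)\ge W_K(s)+V_K(s)\ge D(K)$. If it belongs to $K$, then Lemma~\ref{lem:core}(C) gives
\begin{equation}\label{eq:inner}
W_B(s)+V_B(s)=W_B(s)+g_K(s,a)+Q_K(s,a)\ge d+\rmin .
\end{equation}
Together these bound $D(B)$.
\end{proof}

\subsection{Leaks and traps}

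Split time into the finite intervals $I_j=\{t:j\le\beta_t<j+1\}$. For $d>0$, the series $\sum_te^{-d\beta_t}$ and $\sum_j|I_j|e^{-dj}$ converge or diverge together. If they converge, then $te^{-d\beta_t}$ is bounded by monotonicity, so $\lambda_t=O(1/\log t)$.

Given $K,d,T,L$, let $\zeta$ now be the first $t\ge T$ at which $x_t\notin K$ or $Q_t$ is not $L$-accurate. Let $\nu_j(x)$, $\nu_j$ and $\rho_j$ be the quantities of Lemma~\ref{lem:occ} for the interval $I_j\cap[T,\zeta)$. For large $j$,
\begin{equation}\label{eq:nu}
\PP(\zeta=\infty)\,|I_j|\le\nu_j\le|I_j| .
\end{equation}
On $\{K_\infty=K\}$, consistency and~\eqref{eq:leader} make the leader eventually $K$-greedy. So if $\lambda_t=O(1/\log t)$, Lemma~\ref{lem:learn}(B) shows that
\begin{equation}\label{eq:cover}
\text{almost surely on $\{K_\infty=K\}$, there are integers $T,L$ for which $\zeta=\infty$.}
\end{equation}

\begin{lemma}[Leak]\label{lem:leak}
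If a $d$-core $B$ of $K$ has $D(B)\le d$, there is a summable sequence $b_j\ge0$ such that $\nu_j(x)\lesssim e^{dj}b_j+\rho_j$ for all $x\in B$ and all large $j$.
\end{lemma}

\begin{proof}
Let the missing pair $(s,a)$ attain $D(B)$. Inequality~\eqref{eq:inner} holds for every core, so $(s,a)\notin K$. Let $y$ be a $K$-greedy pair at $s$. Since $Q_t\ge0$,
\[
\PP(x_t=(s,a)\mid\cF_t)\ge e^{-\beta_tQ_t(y)}\,\PP(x_t=y\mid\cF_t).
\]
Multiply by the indicator that $T\le t\le\zeta$ and $Q_t$ is $L$-accurate, which is $\cF_t$-measurable. Take expectations and sum over $t$. The left side is at most one, because playing $(s,a)$ at such a time forces $\zeta=t$. So the numbers
\[
b_j=\E\sum_{t\in I_j\cap[T,\zeta)}\one\{x_t=y\}\,e^{-\beta_tQ_t(y)}
\]
have sum at most one.

All but $e^{\eps j}+1$ of the plays counted in $b_j$ have $n_t(y)\ge e^{\eps j}$, and so $\beta_tQ_t(y)=jV_K(s)+O(1)$. Hence $\nu_j(y)\lesssim e^{\eps j}+e^{jV_K(s)}b_j$. Now apply Lemma~\ref{lem:occ}(B), using $W_B(y)=W_B(s)\le\theta$ and $W_B(s)+V_K(s)\le d$.
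\end{proof}

\begin{lemma}[Trap]\label{lem:trap}
Let $K$ be its own $d$-core. Let $0\le\xi\le\rmin/4$, and suppose that
\[
d\le D(K)-\xi<\infty,\qquad\sum_te^{-(D(K)-\xi)\beta_t}<\infty .
\]
Suppose also that for some $t_0$, with positive probability, $s_{t_0}\in\cS_K$ and $Q_{t_0}\le\xi$ on the missing pairs of $K$. Then there are $T,L$ such that, with positive probability, $x_t\in K$ for all $t\ge t_0$ and $\zeta=\infty$.
\end{lemma}

\begin{proof}
Condition on the event at time $t_0$. Let $\tilde\PP$ be the law of the \emph{confined} agent, which from $t_0$ on draws its action from $\pi_t$ conditioned on $K$. Let $\chi_t<1$ be the probability that $\pi_t(\cdot|s_t)$ gives to missing actions. Compare the probabilities of finite histories and pass to the limit. For every event $E$ this gives
\begin{equation}\label{eq:density}
\PP\bigl(E\cap\{x_t\in K\text{ for all }t\ge t_0\}\bigr)=\tilde\E\Bigl[\one_E\prod_{t\ge t_0}(1-\chi_t)\Bigr].
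\end{equation}

By Lemma~\ref{lem:learn}(C), with positive $\tilde\PP$-probability the errors on $K$ are eventually at most $\delta$. The leader is then $K$-greedy, by the choice of $\delta$ and because $\xi+\delta<\rmin$. The summability assumption gives $\lambda_t=O(1/\log t)$. So Lemma~\ref{lem:learn}(B) yields $T\ge t_0$ and $L$ with $\tilde\PP(\zeta=\infty)>0$. By~\eqref{eq:density}, it is now enough to show that $\tilde\E\sum_{T\le t<\zeta}\chi_t<\infty$.

Let $s\in\cS_K$ have a missing action, and let $y$ be a $K$-greedy pair at $s$. When $s_t=s$,
\[
\chi_t\le A\,e^{\beta_t(\xi-Q_t(y))}\,\tilde\PP(x_t=y\mid\cF_t).
\]
Under $\tilde\PP$ the event $\{t<\zeta\}$ is determined by $\cF_t$. Separate the plays of $y$ with $n_t(y)<e^{\eps j}$ from the others, as in the last proof. With $\nu_j$ computed under $\tilde\PP$, we get
\[
\tilde\E\sum_{t\in I_j\cap[T,\zeta)}\chi_t\one\{s_t=s\}\lesssim e^{(\eps+\xi+\delta-\rmin)j}+e^{(\xi-V_K(s))j}\,\nu_j(y).
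\]
The first term is summable in $j$. Lemma~\ref{lem:occ}(B), comparing $y$ with a pair of zero potential, gives $\nu_j(y)\lesssim e^{-jW_K(s)}(|I_j|+e^{(d-\eps)j})$. So the second term is
\[
\lesssim e^{-(D(K)-\xi)j}\bigl(|I_j|+e^{(d-\eps)j}\bigr),
\]
which is summable by the assumptions.
\end{proof}

\subsection{The critical constant}

\begin{proof}[Proof of Theorem~\ref{thm:act}]
For $\lambda_t=c/\log(t+2)$ and large $j$, we have $|I_j|\asymp e^{cj}$, and $t\asymp e^{cj}$ on $I_j$. We use cores at level $d=c$, so that $\rho_j\lesssim e^{(c-\eps)j}$.

\emph{(A)} Fix $K,T,L$ and a suboptimal $x\in K$. We claim that $\sum_je^{-cj}\nu_j(x)<\infty$. There are three cases.
\begin{itemize}
\item If $x$ is in no core, the claim follows from Lemma~\ref{lem:occ}(A).
\item If $x$ is in a core $B$ with $W_B(x)>0$, Lemma~\ref{lem:occ}(B) with $W_B(y)=0$ gives $\nu_j(x)\lesssim e^{(c-W_B(x))j}$.
\item If $x$ is in a core $B$ with $W_B(x)=0$, then $B$ is deceptive. So $D(B)\le\dact\le c$, and Lemma~\ref{lem:leak} applies.
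\end{itemize}
Therefore $\sum_t\one\{x_t=x\}/(t+2)<\infty$ almost surely on $\{\zeta=\infty\}$. By~\eqref{eq:cover} and Kronecker's lemma, $M_N=o(N)$ almost surely on $\{K_\infty=K\}$. There are finitely many $K$.

\emph{(B)} We first check that (P) supplies the starting event of Lemma~\ref{lem:trap}, for every end component $B$ and every $\xi>0$. If $Q_0=0$, follow a shortest path to $\cS_B$. On arrival no entry at $\cS_B$ has changed. In the other case, fix an infinite feasible trajectory with zero rewards that plays every pair infinitely often. Along it, \eqref{eq:update} and~\eqref{eq:backup} give $\limsup\|Q_t\|_\infty\le\gamma\limsup\|Q_t\|_\infty$, so $Q_t\to0$. Every finite part of this trajectory has positive probability.

Let $K$ be deceptive with $D(K)>c$, and let $x^\circ\in K$ be suboptimal with $W_K(x^\circ)=0$. Lemma~\ref{lem:bottom} gives a $c$-core $B$ with $W_B(x^\circ)=0$ and $D(B)>c$. By~\eqref{eq:gap} and Lemma~\ref{lem:path}, $B$ has a missing pair, so $D(B)<\infty$.

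Choose $\xi\in(0,\rmin/4]$ with $D(B)-\xi>c$. Lemma~\ref{lem:trap}, applied to $B$, gives $\PP(\zeta=\infty)>0$. Apply Lemma~\ref{lem:occ}(B) to $B$ with $y=x^\circ$ and sum over $x$. This gives $\nu_j\lesssim\nu_j(x^\circ)+\rho_j$. With~\eqref{eq:nu}, we get $\nu_j(x^\circ)\gtrsim e^{cj}$ for all large $j$. Taking the last $I_j$ that ends before $N$ shows $\E M_N=\Omega(N)$.

\emph{Faster schedules.} Let $\dact>0$ and $\lambda_t\log t\to0$. Some end component contains a suboptimal pair $x^\circ=(s,a)$. In it, choose a deterministic policy that plays $a$ at $s$ and reaches $s$ from everywhere. Its recurrent class is an end component $B\ni x^\circ$ with one action per state.

The $B$-chain does not depend on $\beta$, so $B$ is its own $d$-core for every $d>0$. Apply Lemma~\ref{lem:trap} with $\xi=\rmin/4$ and $d=D(B)-\xi>0$. With positive probability the agent stays in $B$. On that event $x^\circ$ has positive limiting frequency, by~\eqref{eq:density} and the ergodic theorem. Fatou's lemma gives $\E M_N=\Omega(N)$.
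\end{proof}

\subsection{The cooling criterion}

\begin{proof}[Proof of Theorem~\ref{thm:hajek}]
Let $d$ be $d_V$ or $d_Q$, and let $\mathcal K$ be the family of end components in its definition. An end component contained in a member of $\mathcal K$ also belongs to $\mathcal K$, since removing actions cannot increase values. As the MDP is communicating, every $K\in\mathcal K$ has a missing pair. So $\rmin\le D(K)<\infty$ on $\mathcal K$, and $d>0$ unless $\mathcal K$ is empty.

\emph{(A)} Suppose that $\PP(K_\infty=K)>0$ for some $K\in\mathcal K$. We show that $\sum_te^{-d\beta_t}<\infty$.

The tables are bounded and the MDP is communicating. So, for some $C>0$, a fixed pair outside $K$ is played during $[t,t+|\cS|)$ with conditional probability $\gtrsim e^{-C\beta_{t+|\cS|}}$. With positive probability it is played only finitely often. Conditional Borel--Cantelli and monotonicity therefore give $\sum_te^{-C\beta_t}<\infty$. Hence $\lambda_t=O(1/\log t)$, and~\eqref{eq:cover} gives $T,L$ with $\PP(\zeta=\infty)>0$.

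Every $d$-core of $K$ belongs to $\mathcal K$, so it has depth at most $d$. Sum Lemmas~\ref{lem:occ}(A) and~\ref{lem:leak} over the pairs of $K$. For a summable sequence $b_j$ we get
\[
\nu_j\lesssim e^{dj}b_j+e^{(d-\eps)j}+e^{-\eps j}\nu_j .
\]
Absorb the last term and use~\eqref{eq:nu}. This gives $\sum_j|I_j|e^{-dj}<\infty$, as required.

So if the series diverges, then $K_\infty\notin\mathcal K$ almost surely. For $d_Q$ this means $K_\infty=\cS\times\cA$, and $Q_t\to Q^*$ by consistency.

For $d_V$ it means that every state is visited infinitely often and $V_{K_\infty}=V^*$. The entries in $K_\infty$ converge to $Q_{K_\infty}$. The others are eventually constant, and by~\eqref{eq:leader} they do not exceed $V^*$ at their states. So $\max_aQ_t(s,a)\to V^*(s)$ for all $s$, and $V_t\to V^*$ by~\eqref{eq:backup}.

\emph{(B)} If the series converges, then $d>0$. Choose $K\in\mathcal K$ with $D(K)=d$. Lemma~\ref{lem:bottom} gives a $d$-core $B\subseteq K$ with $D(B)\ge d$. Since $B\in\mathcal K$, in fact $D(B)=d$.

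Start in $\cS_B$ with $Q_0=0$, and apply Lemma~\ref{lem:trap} to $B$ with $\xi=0$ and $t_0=0$. With positive probability no pair outside $B$ is ever played, and eventually $\|Q_t-Q_B\|_B\le\delta$. Here $\delta$ may be chosen as small as we like.

On this event the entries outside $B$ remain zero, so $Q_t\not\to Q^*$. If some state $s$ lies outside $\cS_B$, then $V_t(s)\to0<V^*(s)$. If instead $V_B(s)<V^*(s)$ for some $s$, then $\limsup V_t(s)\le V_B(s)+\delta<V^*(s)$ for small $\delta$. For $d=d_V$, one of these two cases holds.
\end{proof}

\subsection{Size of the depths and $\epsilon$-greedy exploration}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Let $(s,a)\in K$ be suboptimal with $W_K(s,a)=0$. Then $W_K(s)=g_K(s,a)=0$, and $u_K(s)>0$ by~\eqref{eq:gap}. Along the path of Lemma~\ref{lem:path}, \eqref{eq:W} gives $W_K(s^k)\le\sum_{i<k}g_K(s^i,a^i)$. So $D(K)\le\|V^*\|_\infty-u_K(s)$, which proves the first inequality.

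We have also shown that a deceptive $K$ has $V_K\ne V^*$. So the three families are nested, and $\dact\le d_V\le d_Q$. The bound on $d_Q$ follows from $W_K(s)\le(|\cS|-1)/(1-\gamma)$ and $V_K\le1/(1-\gamma)$.

If every deterministic policy is irreducible, then $\cS_K=\cS$ and $W_K(s)=0$ for all $K$ and $s$. So $D(K)$ is the least value of $V_K$ at a state with a missing action, and $d_Q\le\|V^*\|_\infty$. Equality is attained by removing one action at a maximizer of $V^*$ while keeping an optimal one.

In this case, $K$ is deceptive if and only if $V_K\ne V^*$. That happens if and only if $K$ misses all optimal actions at some state $s$. Then $D(K)\le V_K(s)\le V^{-s}(s)$, with equality when nothing else is missing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eps}]
Take an integer $k>1/\alpha$, states $0,\dots,k$, and $0<p<\gamma^k/(2k)$. The action \emph{home} pays $1/2$ and leads to $0$. At $i<k$, the action \emph{advance} pays $1/2-p$ and leads to $i+1$. At $k$ it pays $1$ and leads to $0$. From state $0$, always advancing is better than always going home. So $(0,\text{home})$ is suboptimal.

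Let $K$ contain every pair except $(k,\text{advance})$. The $K$-greedy pairs are those that go home, and the others have gap $p$. Consider the confined agent, whose $\epsilon_t$-greedy rule is conditioned on $K$. Let $\zeta$ be the first $t\ge T$ with $\|Q_t-Q_K\|_K>p/3$. By Lemma~\ref{lem:learn}(C), $\tilde\PP(\zeta=\infty)>0$ for some $T$.

On $[T,\zeta)$ the leader always goes home. To be at state $k$ at a time $t\in[T+k,\zeta)$, the agent must therefore have explored at each of the last $k$ steps. Let $\chi_t<1$ be the probability that the unconfined rule gives to the missing pair. Since $\chi_t\le\one\{s_t=k\}$,
\[
\tilde\E\sum_{T+k\le t<\zeta}\chi_t\lesssim\sum_{t\ge1}t^{-\alpha k}<\infty .
\]
By~\eqref{eq:density}, the unconfined agent stays in $K$ and has $\zeta=\infty$ with positive probability. On that event it goes home with conditional probability tending to one. So $(0,\text{home})$ has limiting frequency one.
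\end{proof}

\end{document}
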